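# Minimal Entailment from Simple Knowledge Bases in SROEL: from Polynomial Time to Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal canonical models are a standard semantics for rational closure in description logics. Giordano and Theseider Dupré proved that instance checking under this semantics is $\Pi^P_2$-hard for $\mathcal{SROEL}(\sqcap,\times)$ with a typicality operator $\mathbf T$. They left open the case of simple knowledge bases, where $\mathbf T$ occurs only in defaults $\mathbf T(C)\sqsubseteq D$. We show that this case is undecidable.

Over simple knowledge bases without nominals and concept products, each fixed instance query built from concept names, $\top$, $\sqcap$, $\exists$ and $\mathbf T$ is polynomial if no $\mathbf T$ lies under an existential restriction. Otherwise it is r.e.-complete, and 2ExpTime-complete for regular role inclusions, as in OWL 2 EL. With the query as part of the input, instance checking is PSpace-complete for simple $\mathcal{EL}^\bot$ knowledge bases. One default suffices for these lower bounds.

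Minimal entailment of a default from a simple knowledge base is ExpTime-complete, and polynomial without concept products. Finally, for simple knowledge bases without nominals and concept products, the nominal-free consequences that survive the addition of defaults with fresh conclusions are decidable in polynomial time, wherever $\mathbf T$ occurs in the query.

## 1 Introduction

Among the nonmonotonic extensions of Description Logics (DLs), those based on the rational closure of Lehmann and Magidor [17] owe much of their appeal to their low computational cost. Rational closure has been defined for $\mathcal{ALC}$ [4,9], and polynomial algorithms are available for logics of the $\mathcal{EL}$ and DL-Lite families [5,6,11]. Its semantic counterpart in [9] is *minimal entailment*. This is truth in the ranked models that contain an instance of every consistent combination of concepts and make each element as typical as possible.

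Giordano and Theseider Dupré [11] studied this semantics for $\mathcal{SROEL}(\sqcap,\times)$ [16], the logic underlying OWL 2 EL, extended with concepts $\mathbf T(C)$ for the typical instances of $C$. They showed that monotonic rational entailment is polynomial, and gave a polynomial rational closure construction for *simple* knowledge bases (KBs). They also proved that instance checking under minimal entailment is $\Pi^P_2$-hard, using a KB which is not simple and queries of the form $\exists U.(\mathbf T(\top)\sqcap P)(a)$. They asked whether a similar bound holds for simple KBs.

In this paper we answer that question. Although the ranks of concepts in a simple KB are uniquely determined and easy to compute, instance checking is undecidable. We obtain the following bounds, where "product-free" excludes axioms $C\times D\sqsubseteq R$.

| Simple KBs in | Entailment of a default | Instance checking |
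|---|---|---|
| $\mathcal{EL}^\bot$ | in P (known [6,9,11]) | PSpace-complete |
| product-free fragment, regular RBox | in P | 2ExpTime-complete |
| product-free fragment | in P | r.e.-complete |
| $\mathcal{SROEL}(\sqcap,\times)$ | ExpTime-complete | r.e.-complete |

The undecidability does not depend on a special query. It holds for *every* query built from concept names, $\top$, $\sqcap$, $\exists$ and $\mathbf T$ that has a $\mathbf T$ under an existential restriction, such as "does $a$ have a typical student as a friend?". Nor does it depend on how conflicts are resolved, since the reductions use a single default which is in conflict with nothing.

The cause is that, in a minimal canonical model, an element can be atypical only by violating one of the defaults written in the KB. For simple KBs without nominals and products, we show that removing this assumption restores polynomial time for all nominal-free queries and leaves the entailed defaults unchanged.

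## 2 Simple knowledge bases in $\mathcal{SROEL}(\sqcap,\times)$

We recall the language and semantics of [11]. *Concepts* $C$ and *extended concepts* $E$ are given by

$$C::=A\mid\top\mid\bot\mid\{a\}\mid C\sqcap C\mid\exists R.C\mid\exists R.\mathit{Self},\qquad E::=C\mid\mathbf T(C)\mid E\sqcap E\mid\exists R.E .$$

A KB consists of a TBox of inclusions $E\sqsubseteq E'$, an ABox of assertions $E(a)$ and $R(a,b)$, and an RBox of axioms

$$S\sqsubseteq R,\qquad S_1\circ S_2\sqsubseteq R,\qquad S_1\sqcap S_2\sqsubseteq R,\qquad C\times D\sqsubseteq R,\qquad R\sqsubseteq C\times D .$$

The restrictions of [16] apply. A role occurring in a $\mathit{Self}$ concept or on the left of a role conjunction must not include a composition of roles. Let $\mathrm{ran}(R)$ be the set of all $D$ such that the RBox contains a sequence $R\sqsubseteq\dots\sqsubseteq R'\sqsubseteq C\times D$, possibly with $R'=R$. Then $S_1\circ S_2\sqsubseteq R$ requires $\mathrm{ran}(R)\subseteq\mathrm{ran}(S_2)$, and $S_1\sqcap S_2\sqsubseteq R$ requires $\mathrm{ran}(R)\subseteq\mathrm{ran}(S_1)\cup\mathrm{ran}(S_2)$.

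A *default* is an inclusion $\mathbf T(A)\sqsubseteq B$, where $A$ and $B$ are concepts; $A$ is its *antecedent*. A KB is:

- *simple* if $\mathbf T$ occurs only in defaults;
- *product-free* if it has no axiom $C\times D\sqsubseteq R$ (domain and range axioms $R\sqsubseteq C\times D$ are allowed);
- *local* if it is product-free and has no nominals;
- in $\mathcal{EL}^\bot$ if it has no RBox, no nominals and no $\mathit{Self}$.

An RBox is *regular* if, for some strict order on roles, each axiom of the first two kinds has one of the forms $S\sqsubseteq R$, $S\circ S'\sqsubseteq R$, $S\circ R\sqsubseteq R$, $R\circ S\sqsubseteq R$, $R\circ R\sqsubseteq R$, with $S,S'$ below $R$. This is the binary form of the regularity restriction on role chains [14] adopted in OWL 2.

A *ranked interpretation* $\mathcal M=\langle\Delta,<,\cdot^I\rangle$ is a classical interpretation with a well-founded modular strict order $<$ on its domain. The concept $\mathbf T(C)$ denotes the $<$-minimal elements of $C^I$. The *rank* $k_{\mathcal M}(x)$ is the height of $x$ in $<$, and $k_{\mathcal M}(C)$ is the least rank of an instance of $C$.

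A *query* $F$ is an inclusion between extended concepts or an assertion. *Instance checking* is the case of assertions. *Rational entailment*, written $K\models F$, is truth in all ranked models of $K$. Without $\mathbf T$ it is classical entailment.

**Fact 1** ([11], Theorem 2, extending [16]). *Consistency and rational entailment are decidable in polynomial time, for arbitrary KBs and queries.*

Given $K$ and $F$, let $\mathcal S$ consist of $\top$, $\bot$ and the non-extended concepts and subconcepts occurring in them. The *type* of an element $x$ is $\mathrm{tp}(x)=\{C\in\mathcal S: x\in C^I\}$. Let $\Theta$ be the set of types realized in some model of $K$.

**Definition 1.** A model of $K$ is *canonical* if it realizes every type in $\Theta$. A model $\mathcal M$ of $K$ is *minimal* if no model of $K$ with the same domain and the same extensions of all non-extended concepts has ranks pointwise at most those of $\mathcal M$, and somewhere smaller. We write $K\models_{\min}F$ if all minimal canonical models of $K$ satisfy $F$.

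## 3 Minimal canonical models of simple knowledge bases

Let $K$ be simple. An element, or its type, *violates* $\mathbf T(A)\sqsubseteq B$ if it satisfies $A$ but not $B$. Let $\mathcal D_0$ be the set of defaults of $K$, and define

$$\Theta_i=\{\tau\in\Theta:\tau\text{ violates no default in }\mathcal D_i\},$$
$$\mathcal D_{i+1}=\{\mathbf T(A)\sqsubseteq B\in\mathcal D_i: A\text{ belongs to no type in }\Theta_i\}.$$

Put $\rho(\tau)=\min\{i:\tau\in\Theta_i\}$ and $\rho(C)=\min\{\rho(\tau):C\in\tau\in\Theta\}$, with $\min\emptyset=\infty$. The sets $\Theta_i$ increase, and $\mathcal D_i$ consists of the defaults whose antecedent $A$ has $\rho(A)\ge i$. After at most $|\mathcal D_0|$ steps the two sequences become constant, with values $\Theta_\infty$ and $\mathcal D_\infty$.

This is the usual ranking procedure [9,17,18], with exceptionality always tested in models of the whole of $K$. Lemma 1 and Proposition 1 adapt the characterization of [9] to it.

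**Lemma 1.** *In every model $\mathcal M$ of $K$, $\rho(\mathrm{tp}(x))$ is finite and at most $k_{\mathcal M}(x)$.*

*Proof.* We use induction on $<$. If $x$ violates $\mathbf T(A)\sqsubseteq B$, then $x$ is not minimal in $A$, so some $y<x$ is in $A$. By the inductive hypothesis, $\rho(A)$ is finite and $\rho(A)\le k_{\mathcal M}(y)<k_{\mathcal M}(x)$. The claim follows, since $\rho(\mathrm{tp}(x))$ is the largest value $\rho(A)+1$ over the defaults violated by $x$, or $0$ if there are none. ∎

Let $K^\circ$ be obtained from $K$ by deleting all defaults and adding $A\sqsubseteq\bot$ for each antecedent $A$ with $\rho(A)=\infty$. By Lemma 1, every model of $K$ satisfies $K^\circ$.

**Proposition 1.** *The minimal canonical models of a simple KB $K$ are exactly the classical models of $K^\circ$ that realize every type in $\Theta$, equipped with the ranks $\rho(\mathrm{tp}(x))$.*

*Proof.* Let $I$ be such a classical model. Let $k(x)$ be the least $i$ such that $x$ violates no default in $\mathcal D_i$. This exists because the antecedents in $\mathcal D_\infty$ are empty in $I$. Order the domain by $k$.

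Consider a default $\mathbf T(A)\sqsubseteq B$ with $\rho(A)=i<\infty$. As $I$ realizes all of $\Theta_i$, some instance of $A$ has $k\le i$. Hence every minimal instance of $A$ has $k\le i$ and violates no default in $\mathcal D_i$, so it is in $B$.

We thus have a model of $K$. Therefore all its types are in $\Theta$, and $k(x)=\rho(\mathrm{tp}(x))$. The height of $x$ is at most $k(x)$, and by Lemma 1 it equals $k(x)$. By Lemma 1 again, the model is minimal.

Conversely, a canonical model of $K$ satisfies $K^\circ$. Giving it the ranks $\rho(\mathrm{tp}(x))$ yields a model of $K$ and increases no rank. If it was minimal, it already had these ranks. ∎

In particular, $k_{\mathcal M}(C)=\rho(C)$ for all $C\in\mathcal S$ in every minimal canonical model. In these models $\mathbf T(C)$ has the same extension as the classical Boolean concept

$$C^\flat\;=\;C\sqcap\mathop{\Large\sqcap}_{\mathbf T(A)\sqsubseteq B\,\in\,\mathcal D_{\rho(C)}}(\neg A\sqcup B).$$

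Let $F^\flat$ be the result of replacing each $\mathbf T(C)$ in $F$ by $C^\flat$.

For $\tau\subseteq\mathcal S$, let $\mathcal A_\tau$ assert of a new individual that it satisfies the concepts in $\tau$ and none of those in $\mathcal S\setminus\tau$. A negative assertion $\neg C(c)$ is expressed by $Z(c)$ and $Z\sqcap C\sqsubseteq\bot$, with $Z$ new. Put $K^{\mathrm{can}}=K^\circ\cup\bigcup_{\tau\in\Theta}\mathcal A_\tau$.

**Lemma 2.** *Let $K$ be simple.*

1. *Membership in $\Theta$ is decidable in polynomial time, and so is the condition "every type in $\Theta_i$ containing $C$ contains $D$". The values $\rho(C)$, the KB $K^\circ$ and the query $F^\flat$ are computable in polynomial time.*
2. *$K\models_{\min}F$ iff $K^{\mathrm{can}}\models F^\flat$. Moreover, $K$ has a canonical model iff $K^{\mathrm{can}}$ is consistent.*
3. *If $K$ is local and $F$ has no nominals, then $K\models_{\min}F$ iff $K^\circ\models F^\flat$.*

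*Proof.* (1) We have $\tau\in\Theta$ iff $K\cup\mathcal A_\tau$ is consistent. Using a new marker concept $Z$, as in [6], the second condition is equivalent to

$$K\cup\{Z\sqcap A\sqsubseteq B:\ \mathbf T(A)\sqsubseteq B\in\mathcal D_i\}\ \models\ Z\sqcap C\sqsubseteq D .$$

Both tests are polynomial by Fact 1. Taking $D=\bot$, we compute the sets $\mathcal D_i$ and the values $\rho(C)$.

(2) This restates Proposition 1.

(3) Let $I\models K^\circ$. Form the disjoint union of $I$ with one model of $K$ realizing $\tau$ for each $\tau\in\Theta$, and interpret the individuals in $I$. We call this a *padding* of $I$. As there are no nominals or products, each element keeps its type and the union satisfies $K^\circ$. By Proposition 1 it carries a minimal canonical model, which falsifies $F$ if $I$ falsifies $F^\flat$. The other direction follows from (2). ∎

## 4 Instance checking under minimal entailment

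The disjunctions in $C^\flat$ lead to reasoning by cases when $\mathbf T(C)$ occurs under an existential restriction.

**Example 1.** Let $K$ consist of

$$\mathbf T(\mathit{Student})\sqsubseteq\mathit{MathHater},\qquad \exists\mathit{friendOf}.\mathit{Student}\sqsubseteq\exists\mathit{friendOf}.\mathit{MathHater},\qquad \mathit{friendOf}(\mathit{mario},\mathit{paul}).$$

Here $\top^\flat\equiv\neg\mathit{Student}\sqcup\mathit{MathHater}$. If Paul is not a student, he is typical. If he is a student, some friend of Mario hates math, and that friend is typical. Hence $K\models_{\min}\exists\mathit{friendOf}.\mathbf T(\top)(\mathit{mario})$.

### 4.1 Knowledge bases with one default

Fix distinct concept names $A$ and $N$. For an extended concept $Q$, let $Q^-$ be the result of replacing every $\mathbf T(C)$ by $\neg A$.

**Lemma 3.** *Let $K_0$ be a local KB without $\mathbf T$, and $Q$ an extended concept without nominals. Suppose that $N$ occurs in neither, and that $K_0\models\top\sqsubseteq C$ for each $\mathbf T(C)$ in $Q$. Then*

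$$K_0\cup\{\mathbf T(A)\sqsubseteq N\}\models_{\min}Q(a)\quad\text{iff}\quad K_0\models Q^-(a).$$

*Proof.* We may assume that $K_0$ is consistent. Let $K$ be the KB on the left. Any model of $K_0$ becomes a model of $K$ without violations if $N$ is interpreted as the whole domain. So $\rho(C)=0$ for each $C\in\mathcal S$ satisfiable with respect to $K_0$.

It follows that $K^\circ$ is equivalent to $K_0$, and that, for each $\mathbf T(C)$ in $Q$, the concept $C^\flat$ is equivalent under $K_0$ to $\neg A\sqcup N$. Now $Q^\flat$ is monotone in $N$, and $K_0$ does not mention $N$. Hence $K_0$ entails $Q^\flat(a)$ iff it does so when $N$ is empty, that is, iff $K_0\models Q^-(a)$. Apply Lemma 2(3). ∎

### 4.2 A dichotomy for instance queries

Call $Q$ an *$\mathcal{EL}$ query concept* if it is an extended concept built from concept names, $\top$, $\sqcap$, $\exists R.(\cdot)$ and $\mathbf T$. Call it *deep* if some $\mathbf T$ lies in the scope of an existential restriction. We reduce the following auxiliary problem to each deep query.

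Let $\Sigma$ be a finite set of role names. An RBox $\mathcal R$ of axioms $S\sqsubseteq R$ and $S_1\circ S_2\sqsubseteq R$, with $R\notin\Sigma$, can be read as a grammar with productions $R\to S$ and $R\to S_1S_2$. A *rule* is an inclusion whose left side is built from concept names, $\sqcap$ and $\exists\sigma$ with $\sigma\in\Sigma$, and whose right side is a concept name other than $A$.

A *tree problem* consists of:

- such an RBox $\mathcal R$, with a start role $R_L$ generating a language $L\subseteq\Sigma^+$;
- a finite set $\mathcal B$ of rules;
- a concept name $G$ and a word $w\in\Sigma^*$.

Its *tree* has domain $\Sigma^*$ and a $\sigma$-edge from $v$ to $v\sigma$. It interprets $A$ as $L$, and the other concept names as the least sets closed under $\mathcal B$. The problem is *positive* if $w$ is in $G$.

Let $Q$ be a deep $\mathcal{EL}$ query concept, and let $m\ge1$ be the largest number of existential restrictions above an occurrence of $\mathbf T$. After renaming, $Q$ shares no names with the tree problem and does not contain $N$. Take new names $W,X,H,u$, individuals $a_0,\dots,a_{m-1}$, and an individual $b_v$ for each prefix $v$ of $w$, where $b_\varepsilon$ is $a_{m-1}$. Define $K_0$ as follows.

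- The RBox contains $\mathcal R$, together with $R_L\sqsubseteq r$ and $u\sqsubseteq r$ for each role $r$ of $Q$.
- The TBox contains $\mathcal B$, the inclusion $\top\sqsubseteq B$ for each concept name $B$ of $Q$, and
$$\top\sqsubseteq\exists u.\top,\qquad W\sqsubseteq\exists\sigma.W\ \ (\sigma\in\Sigma),\qquad X\sqcap G\sqsubseteq\bot,\qquad H\sqcap A\sqsubseteq\bot .$$
- The ABox contains $X(b_w)$ and, whenever the individuals are defined, $H(a_j)$, $u(a_j,a_{j+1})$, $W(b_v)$ and $\sigma(b_v,b_{v\sigma})$.

Only the ABox depends on $w$, and the RBox is regular if $\mathcal R$ is.

**Proposition 2.** *$K_0\cup\{\mathbf T(A)\sqsubseteq N\}\models_{\min}Q(a_0)$ iff the tree problem is positive.*

*Proof.* Every non-extended subconcept of $Q$ is equivalent to $\top$ under $K_0$. By Lemma 3 it suffices to determine when $K_0\models Q^-(a_0)$.

($\Leftarrow$) Let $I\models K_0$. Using $W\sqsubseteq\exists\sigma.W$, extend the map $v\mapsto b_v^I$ to a map $h:\Sigma^*\to W^I$ that preserves $\Sigma$-edges. For $v\in L$ we have $(h(\varepsilon),h(v))\in R_L^I$.

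If $h(L)\subseteq A^I$, induction on rule applications gives $h(w)\in G^I$, which contradicts $X(b_w)$. So $a_{m-1}^I$ has an $R_L$-successor $x_m$ outside $A$. Put $x_j=a_j^I$ for $j<m$. Then $x_0,\dots,x_m$ are all outside $A$, and consecutive ones are linked by every role of $Q$. Mapping the positions of $Q$ at depth $j\le m$ to $x_j$ shows that $x_0$ satisfies $Q^-$.

($\Rightarrow$) Suppose that the problem is not positive. Add to its tree the elements $a_0,\dots,a_{m-2}$ and one more element $z$. Interpret $b_v$ as $v$, and put

$$W=\Sigma^*,\qquad X=\{w\},\qquad H=\{a_0,\dots,a_{m-2},\varepsilon\},\qquad A=L\cup\{z\}.$$

The concept names of $Q$ hold everywhere. Close the new elements under $\mathcal B$; they have no $\Sigma$-edges, so the tree is unaffected. A role $R$ of $\mathcal R$ links $v$ to $vv'$ whenever $R$ generates $v'$. The role $u$ consists of its ABox edges and an edge from every element to $z$. Each role of $Q$ is $R_L\cup u$.

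This is a model of $K_0$, since $\varepsilon\notin L$ and $w\notin G$. Every path of length $m$ from $a_0$ along roles of $Q$ ends in $L\cup\{z\}=A$. But $Q^-$ requires such a path to end outside $A$. Thus $Q^-(a_0)$ fails. ∎

We now give two lower bounds for tree problems. The first uses intersections of context-free languages, a familiar device for role inclusions (see, e.g., [19]). The second uses the doubling of role chains from [15].

**Proposition 3.** *There are fixed $\mathcal R,R_L,\mathcal B,G$ for which deciding, given $w$, whether the tree problem is positive is r.e.-hard.*

*Proof.* Fix a Turing machine accepting an r.e.-complete set. Its accepting computations, written in the standard way, form the intersection of two context-free languages $L_1,L_2$ ([13], Lemma 8.6). The computations on input $x$ are those beginning with $q_0x\#$.

Take new letters $e_1,e_2$, and let $\mathcal R$ be a grammar in Chomsky normal form for $L=L_1e_1\cup L_2e_2$. Use the rules

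$$\exists e_1.A\sqcap\exists e_2.A\sqsubseteq G,\qquad \exists\sigma.G\sqsubseteq G\quad(\sigma\in\Sigma).$$

Then $G$ is the set of prefixes of words in $L_1\cap L_2$. So $w=q_0x\#$ is in $G$ iff the machine accepts $x$. ∎

**Proposition 4.** *Deciding whether a tree problem with regular $\mathcal R$ is positive is 2ExpTime-hard.*

*Proof.* Alternating exponential space equals 2ExpTime [7]. Fix an alternating machine which, on inputs of length $n\ge1$, stays within $\ell=2^{\mathrm{poly}(n)}>n$ cells. We may assume the following:

- Every configuration has a $0$-successor and a $1$-successor, and halting configurations are their own successors.
- The existential and universal players choose the successor in turns, the existential player first.
- The initial state is not accepting, and the input is accepted iff the existential player can force the accepting state.

Configurations are words of length $\ell$ over an alphabet $\Gamma$ of tape symbols and state–symbol pairs. Each symbol of the $b$-successor is determined by $b$, the old symbol in that position and its two neighbours.

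Let $\Lambda=\Gamma\times\{0,1\}$ be the set of tagged *cells*, and $\Sigma=\Lambda\cup\{\#\}$. A *run* is a word $\#c_0\#c_1\#\cdots$ in which $c_0$ is the initial configuration tagged with $0$, and each $c_{i+1}$ is the $b$-successor of $c_i$ tagged with $b$, for some $b$. Let $w$ consist of $\#$ and the first $n$ cells of $c_0$. Let $L$ be the union of:

1. $\Sigma^*z$, for cells $z$ containing the accepting state;
2. $w\Lambda^*z$, for non-blank cells $z$;
3. $\Sigma^*\Lambda^{\ell+1}$ and $\Sigma^*\#(\varepsilon\cup\Lambda)^{\ell-1}\#$;
4. $\Sigma^*\alpha\beta\gamma\,\Sigma^{\ell-1}(\delta,b)$, for $\alpha,\gamma\in\Sigma$ and $\beta\in\Lambda$, where $\delta$ is not the symbol that replaces $\beta$ between $\alpha$ and $\gamma$ in a $b$-successor.

By repeated squaring, $L$ has a regular expression with polynomially many distinct subexpressions. For each subexpression $e$, introduce a role $R_e$ generating the nonempty words of $e$:

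- For a letter $\sigma$, use $\sigma\sqsubseteq R_\sigma$. For $\varepsilon$, use no axiom.
- For $e\cup f$, use $R_e\sqsubseteq R_{e\cup f}$ and $R_f\sqsubseteq R_{e\cup f}$.
- For $ef$, use $R_e\circ R_f\sqsubseteq R_{ef}$. Add $R_e\sqsubseteq R_{ef}$ if $f$ accepts $\varepsilon$, and $R_f\sqsubseteq R_{ef}$ if $e$ does.
- For $e^*$, use $R_e\sqsubseteq R_{e^*}$ and $R_{e^*}\circ R_{e^*}\sqsubseteq R_{e^*}$.

This RBox is regular, by the subexpression order. For $p\in\{\exists,\forall\}$ and $b\in\{0,1\}$, take the rules

$$A\sqsubseteq G_{p,b},\qquad J_p\sqcap\mathop{\Large\sqcap}_{\delta\in\Gamma}\exists(\delta,b).G_{p,b}\sqsubseteq G_{p,b},$$
$$\exists\#.G_{\forall,b}\sqsubseteq J_\exists,\qquad \exists\#.(G_{\exists,0}\sqcap G_{\exists,1})\sqsubseteq J_\forall ,$$

and let $G=G_{\exists,0}$.

The rules describe a game on positions $(v,p,b)$. The existential player wins as soon as $v\in L$. Otherwise the universal player appends to $v$ either a cell tagged $b$ or the letter $\#$. After $\#$, player $p$ chooses the new $b$, and $p$ is switched. In the least interpretation closed under the rules, $v\in G_{p,b}$ iff the existential player can force a win from $(v,p,b)$.

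Start from $(w,\exists,0)$. While $v$ is a prefix of the run determined by the chosen bits, exactly one available letter keeps it so. Prefixes of runs are not in the languages 2–4. Every other available letter leads into one of them: a wrong initial cell into 2, a wrong block length into 3, and a wrong later cell into 4.

The universal player must therefore write the run correctly, and then loses exactly when an accepting state appears. So $w\in G$ iff the input is accepted. ∎

The next proposition gives the matching upper bounds.

**Proposition 5.** *Minimal entailment from simple KBs is recursively enumerable. For product-free simple KBs with a regular RBox it is in 2ExpTime.*

*Proof.* By Lemma 2, $K^{\mathrm{can}}$ is computable in exponential time, and it remains to test the first-order entailment $K^{\mathrm{can}}\models F^\flat$. This gives the first claim.

For the second we use the standard elimination of regular role chains [3,14]. By induction on the role order, define $e_R=\lambda^*(R\cup\mu)\nu^*$, where:

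- $\lambda$ is the union of the $e_S$ with $S\circ R\sqsubseteq R$ and $S\neq R$;
- $\nu$ is the union of the $e_S$ with $R\circ S\sqsubseteq R$ and $S\neq R$;
- $\mu$ is the union of the $e_S$ with $S\sqsubseteq R$ and the $e_Se_{S'}$ with $S\circ S'\sqsubseteq R$, for $S,S'\neq R$.

If $R\circ R\sqsubseteq R$ is present, take the transitive closure of this expression. Each $e_R$ has at most exponential size.

Add the negation of $F^\flat$ to $K^{\mathrm{can}}$ as a concept assertion, using a new individual for an inclusion and a nominal for a role assertion. Write the domain and range axioms as concept inclusions. Then delete the chain axioms, and replace $R$ by $e_R$ in all quantified concepts other than $\mathit{Self}$ concepts.

Satisfiability is preserved. In a model of the RBox, $e_R$ denotes $R$. Conversely, reinterpreting each $R$ as $e_R$ satisfies the RBox and does not change the roles that occur in $\mathit{Self}$ concepts or on the left of role conjunctions.

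The result is a KB of exponential size in $\mathcal{ZOI}$. This logic includes $\mathcal{ALC}$, nominals, $\mathit{Self}$, role inclusions, role conjunction axioms and regular role expressions, and its KB satisfiability problem is in ExpTime [3]. ∎

If $Q$ is not deep, $Q^\flat(a)$ is a conjunction of assertions $C(a)$ and $(\neg A\sqcup B)(a)$. The latter follows from $K^\circ$ iff $K^\circ\cup\{A(a)\}\models B(a)$. For local KBs this is a polynomial test, by Lemma 2 and Fact 1. Together with Propositions 2–5, this proves our main result.

**Theorem 1.** *Fix an $\mathcal{EL}$ query concept $Q$, and consider the problem of deciding $K\models_{\min}Q(a)$ for local simple KBs $K$.*

1. *If $Q$ is not deep, the problem is in P.*
2. *If $Q$ is deep, the problem is r.e.-complete, already for a fixed TBox and RBox.*
3. *If $Q$ is deep and RBoxes are required to be regular, the problem is 2ExpTime-complete.*

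*The lower bounds need only one default. The upper bounds hold for arbitrary queries: in (2) for all simple KBs, and in (3) for all product-free simple KBs with a regular RBox.*

### 4.3 Instance checking in $\mathcal{EL}^\bot$

The question in [11] has a positive answer even without role axioms.

**Theorem 2.** *Minimal entailment from simple $\mathcal{EL}^\bot$ KBs, for queries without nominals and $\mathit{Self}$, is PSpace-complete. Hardness holds for instance checking with one default.*

*Proof. Hardness.* Let $\Phi$ be a prenex quantified Boolean formula with variables $p_1,\dots,p_n$, in this order, and a matrix in CNF. The concept name $P_j^b$ will mean that $p_j$ has value $b$. Let $K_0$ contain $\mathit{Lev}_0(a)$ and, for $1\le i,j\le n$ and $b\in\{0,1\}$:

- $\mathit{Lev}_{i-1}\sqsubseteq\exists r.\mathit{Lev}_i$, if $p_i$ is existential;
- $\mathit{Lev}_{i-1}\sqsubseteq\exists r.(\mathit{Lev}_i\sqcap P_i^b)$, if $p_i$ is universal;
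- $\mathit{Lev}_n\sqsubseteq\exists r.V_j$ and $V_j\sqsubseteq\exists s_b.\top$;
- $\mathit{Lev}_n\sqcap\exists r.(V_j\sqcap\exists s_b.A)\sqsubseteq P_j^b$;
- $\mathit{Lev}_i\sqcap\exists r.P_j^b\sqsubseteq P_j^b$, if $j\le i<n$;
- $P_j^0\sqcap P_j^1\sqsubseteq\bot$;
- for each clause, the inclusion in $\bot$ of the conjunction of the $P_j^b$ that falsify its literals.

Let $Q=\exists r.\cdots\exists r.(\exists s_0.\mathbf T(\top)\sqcap\exists s_1.\mathbf T(\top))$, with $n+1$ occurrences of $\exists r$. Then $Q^-(a)$ fails iff each element reached from $a$ by $n+1$ $r$-edges has, for some $b$, all its $s_b$-successors in $A$. By Lemma 3 it suffices to show that $K_0$ has such a model iff $\Phi$ is true.

If $\Phi$ is true, take the tree of a winning strategy. Label each node at level $i$ with $\mathit{Lev}_i$ and its values for $p_1,\dots,p_i$. Give each leaf one $V_j$-child for every $j$. Give that child an $s_0$-child and an $s_1$-child, and put the $s_b$-child in $A$ iff $p_j$ has value $b$ at the leaf. This is the required model.

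Conversely, given such a model, unfold witnesses for the first two groups of axioms into a tree of depth $n$. For each leaf and each $j$, the $V_j$-witness has an $s_b$-successor in $A$ for some $b$. So each leaf carries exactly one of $P_j^0,P_j^1$, and the resulting assignment satisfies all clauses.

The value of $p_j$ propagates up to the ancestor at level $j$. Hence all leaves below that ancestor agree on $p_j$ and, when $p_j$ is universal, they agree with the branch taken. The tree is a winning strategy.

*Membership.* Role assertions contain no $\mathbf T$ and are covered by Lemma 2(3) and Fact 1. For the other queries, read $\mathbf T(C)$ as $C^\flat$ and look for a model of $K^\circ$ falsifying $F$.

Let $\mathcal S_j$ consist of $\mathcal S$ and the extended subconcepts of $F$ in which every $\mathbf T$ lies under at most $j$ existential restrictions. Call $\tau\subseteq\mathcal S_j$ *$j$-realizable* if it is the set of members of $\mathcal S_j$ true at some element of a model of $K^\circ$. Write $\tau\to_R\tau'$ if $\exists R.E\in\tau$ whenever $\exists R.E\in\mathcal S_j$ and $E\in\tau'$. We claim that $\tau$ is $j$-realizable iff:

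- (a) $\tau\cap\mathcal S\in\Theta$, and $\tau$ respects conjunctions and the definitions $C^\flat$;
- (b) if $j>0$, then for each $\exists R.E\in\tau$ there is a $(j-1)$-realizable $\tau'$ with $E\in\tau'$ and $\tau\to_R\tau'$.

The conditions are necessary, since padding shows that types in models of $K^\circ$ belong to $\Theta$. For $j=0$, (a) is sufficient because the members of $\mathcal S_0$ are Boolean combinations of those of $\mathcal S$.

For $j>0$, take the disjoint union of a model of $K$ and of models realizing the sets $\tau'$. Add a root with the concept names in $\tau$ and with edges to the witnesses. By induction on concepts, first those in $\mathcal S$ and then the others, the root realizes $\tau$. It satisfies the inclusions of $K^\circ$ because $\tau\cap\mathcal S\in\Theta$. This proves the claim.

Let $d=|F|$. Guess a $d$-realizable set $\tau_a$ for each individual of $K$ and $F$, and one further set if $F$ is an inclusion. Check that the sets contain the asserted concepts, that $\tau_a\to_R\tau_b$ for each assertion $R(a,b)$, and that they falsify $F$. Any countermodel gives such sets. Conversely, take a disjoint union of models realizing them and add the ABox edges; this changes no concept of $\mathcal S_d$ and gives a countermodel.

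The recursion in (b) has depth $d$, and (a) is polynomial. So the procedure runs in nondeterministic polynomial space. ∎

These lower bounds use very little of the semantics.

**Corollary 1.** *Consider a semantics that selects a class of models of each KB, including the minimal canonical ones. Suppose that, for the one-default KBs of Lemma 3, all elements outside $A$ have rank $0$ in the selected models. Then the lower bounds of Theorems 1 and 2 hold for it.*

*Proof.* If $K_0\models Q^-(a)$, then $Q(a)$ holds in all selected models, since they satisfy $\neg A\sqsubseteq\mathbf T(\top)$. Otherwise Lemma 3 gives a minimal canonical countermodel, which is selected. ∎

For example, the corollary applies to entailment in all minimal models, canonical or not. An element outside $A$ can always be moved to rank $0$ without affecting the default.

## 5 Deciding defeasible subsumption

We turn to the queries of rational closure proper, namely defaults. By Proposition 1, $K\models_{\min}\mathbf T(C)\sqsubseteq D$ holds iff either $K$ has no canonical model, or every type in $\Theta_{\rho(C)}$ containing $C$ contains $D$. The second condition is polynomial by Lemma 2. It remains to decide whether a canonical model exists.

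Nominals are a known obstacle to this [10]. Without products they are the only one.

**Proposition 6.** *A consistent product-free simple KB has a canonical model iff each nominal in $\mathcal S$ belongs to exactly one type in $\Theta$.*

*Proof.* Necessity is clear, as a nominal has a single instance.

For sufficiency, choose for each $\tau\in\Theta$ the classical part $I_\tau$ of a model of $K$ realizing $\tau$. Let $I_0$ be the direct product of the $I_\tau$, with domain $\Delta_0$. A concept holds at a tuple iff it holds in every coordinate. Hence $I_0\models K^\circ$, and for each $\{o\}\in\mathcal S$ the element $o^{I_0}$ has the unique type containing $\{o\}$.

Let $\Delta_\tau$ be the set of elements of $I_\tau$ not named by a nominal of $\mathcal S$, and take all these sets to be disjoint. Let $g_\tau$ be the identity on $\Delta_\tau$ and map $o^{I_\tau}$ to $o^{I_0}$. This is well defined, since equalities between nominals are recorded in their types.

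Define $J$ on $\Delta_0\cup\bigcup_\tau\Delta_\tau$. Concept names are inherited, and individuals are interpreted as in $I_0$. Start with the edges of $I_0$, and an $R$-edge $(x,g_\tau(y))$ for each $(x,y)\in R^{I_\tau}$ with $x\in\Delta_\tau$. Close these under the role inclusions, chains and conjunctions.

No edge leaves $\Delta_0$ and none is added inside it, so its elements keep their types. We show that the elements of $\Delta_\tau$ keep theirs too.

The set $\Delta_\tau\cup\Delta_0$ is closed under successors. The identity on $\Delta_\tau$, together with the $\tau$-th projection on $\Delta_0$, is a homomorphism from this part of $J$ to $I_\tau$. Indeed, it preserves names and the initial edges, and $I_\tau$ satisfies the RBox. So a concept true in $J$ at $x\in\Delta_\tau$ is true at $x$ in $I_\tau$.

Conversely, $y\in C^{I_\tau}$ implies $g_\tau(y)\in C^J$, by induction on $C\in\mathcal S$. For named $y$ this is the uniqueness of its type. For $y\in\Delta_\tau$ it follows from the choice of concept names and initial edges.

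Thus $J$ realizes all of $\Theta$ and satisfies the TBox and ABox of $K^\circ$. Domain restrictions hold because an element of $\Delta_\tau$ with an $R$-successor in $J$ has one in $I_\tau$. Each initial $R$-edge ends in all concepts of $\mathrm{ran}(R)$, and the restrictions in Section 2 ensure that each closure step preserves this property. So $J\models K^\circ$, and Proposition 1 applies. ∎

The condition in Proposition 6 is polynomial. For each $\{o\},C\in\mathcal S$, one checks that either $K\models C(o)$ or $K\cup\{C(o)\}$ is inconsistent.

With products, the situation changes. A canonical model may have to realize exponentially many types, and products can link them into the configuration graph of a machine.

**Proposition 7.** *Deciding whether a KB has a canonical model is ExpTime-hard, even without nominals and $\mathbf T$.*

*Proof.* Alternating polynomial space equals ExpTime [7]. Consider an alternating machine using $n$ cells on the given input. Assume that each nonhalting configuration has two successors, and that every computation from the initial configuration halts after at least two steps.

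Write a configuration as $(v_0,\dots,v_n)$, where $v_0$ gives the state and head position and $v_j$ is the content of cell $j$. A *box* is a binary relation $\beta$ on configurations which is a product of relations $\beta_0,\dots,\beta_n$ on the coordinates.

A *move* $\mu$ specifies a nonhalting state, a head position, a scanned symbol and one of the two transitions. It defines an injective partial function on configurations. This function and its converse $\mu^{-1}$ are boxes. So is the identity $\mathit{acc}$ on configurations in the accepting state.

Use concept names $C_{j,v}$, with $C_{j,v}\sqcap C_{j,v'}\sqsubseteq\bot$ for $v\ne v'$. For each of these polynomially many boxes $\beta$, add

$$C_{j,v}\times C_{j,v'}\sqsubseteq R_{\beta,j}\quad\text{for }(v,v')\in\beta_j,\qquad R_{\beta,0}\sqcap\dots\sqcap R_{\beta,n}\sqsubseteq R_\beta .$$

Add also:

- $R_{\mathit{acc}}\sqsubseteq Y$, and $R_\mu\circ Y\circ R_{\mu^{-1}}\sqsubseteq Y_\mu$ for each move $\mu$;
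- $Y_\mu\sqsubseteq Y$ for each move $\mu$ from an existential state;
- $Y_\mu\circ Y_{\mu'}\sqsubseteq Y$ for the two moves $\mu,\mu'$ from the same universal state, position and symbol;
- $S\circ Y\sqsubseteq Y'$, $\exists Y'.\top\sqsubseteq\bot$ and $S(a,a)$;
- assertions giving $a$ the initial configuration.

Long conjunctions and chains are split using new roles.

Let $\Delta$ be a set of partial configurations containing the initial one. Let $I_\Delta$ be the interpretation on $\Delta$ with the evident concept names, with $a$ denoting the initial configuration, and with the least roles satisfying the RBox and $S(a,a)$. By induction on derivations, using the injectivity of moves, $(x,y)\in Y^{I_\Delta}$ implies that $x=y$ and that $x$ has an accepting computation tree within $\Delta$.

Hence $I_\Delta$ is a model unless the initial configuration has an accepting tree within $\Delta$. Such a tree has at least three distinct configurations, so $I_\Delta$ is a model whenever $|\Delta|\le2$. The types in $\Theta$ therefore correspond exactly to the partial configurations.

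If the machine rejects, taking for $\Delta$ all partial configurations gives a canonical model. Suppose that it accepts. A canonical model would realize all configurations. By induction on accepting trees, every element carrying a configuration with such a tree would have a $Y$-loop. Then $(a,a)\in Y'$, which is impossible. ∎

The query $\mathbf T(\top)\sqsubseteq\bot$ is minimally entailed iff there is no canonical model. By Lemma 2 and Fact 1, existence can be tested in exponential time as the consistency of $K^{\mathrm{can}}$. We conclude:

**Theorem 3.** *Minimal entailment of a default from a simple KB is ExpTime-complete. For product-free simple KBs it is in P.*

## 6 Deciding robust entailment in polynomial time

The conclusion of Example 1 is fragile. If we add $\mathbf T(\top)\sqsubseteq N$ with $N$ new, all of Mario's friends may be atypical by lacking $N$, and the conclusion is lost. We show that the conclusions which are stable under such additions can be computed in polynomial time.

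In this section $K$ is local and simple, and queries have no nominals. A query may also carry *hypotheses*, a finite set $\mathcal H$ of assertions over extended concepts. A model satisfies $\mathcal H\Rightarrow F$ if it satisfies $F$ or falsifies a member of $\mathcal H$. The concepts of $\mathcal H$ are included in $\mathcal S$. Lemma 2(3) extends to these queries, since padding preserves the truth value of assertions.

**Definition 2.** A finite set $P$ of nominal-free defaults is *idle* if its conclusions are concept names that do not occur in $K$, in the query, or in any antecedent of $P$. A query is *robustly entailed* by $K$ if it is minimally entailed by $K\cup P$ for every idle $P$.

Let $\mathcal C$ be the set of concepts $C$ such that $\mathbf T(C)$ occurs in $K$ or in the query. Put $P_0=\{\mathbf T(C)\sqsubseteq N_C: C\in\mathcal C\}$, with distinct new names $N_C$. Using new concept names $\mathit{Rk}_i$ and new individuals $c_C$, let $K^*$ extend $K$ with

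$$\mathit{Rk}_{i+1}\sqsubseteq\mathit{Rk}_i\quad(i<|\mathcal D_0|),\qquad \mathbf T(C)(c_C),\quad \mathbf T(\mathit{Rk}_{\rho(C)})(c_C)\quad(C\in\mathcal C,\ \rho(C)<\infty).$$

These axioms impose the equalities and weak inequalities between the computed ranks. Information of the same kind is supplied by the rules *SameRank_rc1* and *LeqRank_rc2* of [11], where it serves as a consistency check.

**Theorem 4.** *For a local simple KB $K$ and a nominal-free query $\mathcal H\Rightarrow F$, the following are equivalent:*

- *(a) $K$ robustly entails $\mathcal H\Rightarrow F$;*
- *(b) $K\cup P_0\models_{\min}\mathcal H\Rightarrow F$;*
- *(c) $K^*\cup\mathcal H\models F$.*

*Hence robust entailment is in P. For defaults without hypotheses, it coincides with minimal entailment.*

*Proof.* Let $P$ be idle. Each model of $K\cup P$ is a model of $K$. Each model of $K$ becomes a model of $K\cup P$, with no violation of $P$, when the conclusions of $P$ are interpreted as the whole domain. By induction on $i$, adding $P$ therefore changes neither the defaults of $K$ that lie in $\mathcal D_i$ nor the concepts $C\in\mathcal S$ with $\rho(C)\le i$. Thus $\rho$ is unchanged on $\mathcal S$.

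(a)$\Rightarrow$(b) holds because $P_0$ is idle.

(c)$\Rightarrow$(a). Let $\mathcal M$ be a minimal canonical model of $K\cup P$ satisfying $\mathcal H$. By Proposition 1, $k_{\mathcal M}(C)=\rho(C)$ for $C\in\mathcal C$. Interpret $\mathit{Rk}_i$ as the set of elements of rank at least $i$, and $c_C$ as a typical instance of $C$. This gives a model of $K^*\cup\mathcal H$, so $F$ holds.

(b)$\Rightarrow$(c). Let $\mathcal M$ be a model of $K^*\cup\mathcal H$ that falsifies $F$. Interpret each $N_C$ as $\mathbf T(C)$. Then $\mathcal M$ is a model of $K'=K\cup P_0$. We claim that $\mathbf T(C)$ and $C^\flat$, computed for $K'$, coincide in $\mathcal M$ for all $C\in\mathcal C$.

If $\rho(C)=\infty$, both are empty by Lemma 1. Otherwise $\mathbf T(C)\sqsubseteq N_C$ is in $\mathcal D_{\rho(C)}$, so $C^\flat$ is contained in $N_C$, which is $\mathbf T(C)$.

For the other inclusion, let $x\in\mathbf T(C)$, and let $\mathbf T(A)\sqsubseteq B$ be a default of $K'$ with $\rho(A)\ge\rho(C)$ and $x\in A$. Then $\rho(A)$ is finite by Lemma 1, and the axioms of $K^*$ give

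$$k_{\mathcal M}(x)=k_{\mathcal M}(C)=k_{\mathcal M}(\mathit{Rk}_{\rho(C)})\le k_{\mathcal M}(\mathit{Rk}_{\rho(A)})=k_{\mathcal M}(A).$$

So $x$ is a typical instance of $A$, and $x\in B$. Thus $x\in C^\flat$, which proves the claim.

It follows that $\mathcal M$ satisfies $K'^\circ$ and $\mathcal H^\flat$ and falsifies $F^\flat$. By Lemma 2(3), (b) fails.

Condition (c) is polynomial by Lemma 2(1) and Fact 1.

Finally, suppose that $K\models_{\min}\mathbf T(C)\sqsubseteq D$, so that $K^\circ\models C^\flat\sqsubseteq D$. Adding an idle set only adds axioms to $K^\circ$ and conjuncts to $C^\flat$. Hence the default is robustly entailed. The converse is the case $P=\emptyset$. ∎

**Example 2.** With $K$ as in Example 1, take the hypothesis $\mathbf T(\mathit{Student}\sqcap\mathit{Italian})(\mathit{paul})$. Both $\mathit{Student}$ and $\mathit{Student}\sqcap\mathit{Italian}$ have rank $0$. So $K$ robustly entails that Mario is then an instance of $\exists\mathit{friendOf}.(\mathbf T(\mathit{Student})\sqcap\mathit{MathHater})$. This does not follow by rational entailment from $K$ and the hypothesis.

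What robust entailment gives up is the inference that an element is typical merely because it complies with all the stated defaults.

## 7 Related Work

The closest results are in [10,11]. Their $\Pi^P_2$ lower bounds use KBs that are not simple. The matching upper bound in [10] concerns the $\mathbf T$-minimal semantics, which minimizes the ranks of concepts rather than those of elements, and so does not meet the hypotheses of Corollary 1.

The characterization of rational closure by minimal canonical models is due to Giordano, Gliozzi, Olivetti and Pozzato [9]. The concept $C^\flat$ is a materialization in the style of Casini and Straccia [4]. Casini, Straccia and Meyer [6] decide defeasible subsumption in polynomial time for nominal-safe $\mathcal{ELO}_\bot$, and Casini and Straccia [5] obtain tractable instance checking and query answering for defeasible DL-Lite. Our lower bounds for instance checking are compatible with these results, as they rely on typicality concepts inside the query.

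Bonatti [2] shows that the usual correspondence between rational closure and ranked models breaks down without the disjoint model union property, and proposes stable rankings. Section 5 keeps the original semantics and determines when its models exist.

Several ingredients of our reductions come from classical DLs. Schaerf [20] observed that negation in instance queries forces reasoning by cases, and queries with negation over lightweight ontologies are studied in [12]. Role inclusions make $\mathcal{EL}$ undecidable together with unrestricted range restrictions [1] or conjunctive queries [19]. Kazakov [15] showed that regular role inclusions cost an exponential in expressive DLs. Lemma 3 and Proposition 2 show that, under minimal entailment, a single default produces these effects in a negation-free language which obeys all the restrictions designed to keep it tractable.

Di Stefano, Manière, Ortiz and Šimkus [8] prove undecidability for $\mathcal{EL}$ when all predicates are minimized. Here the extensions of concepts are fixed, and the result of the minimization is given explicitly by Proposition 1.

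## 8 Conclusions

We have answered the question of [11] on simple knowledge bases. Instance checking under minimal entailment is PSpace-complete in $\mathcal{EL}^\bot$, 2ExpTime-complete for product-free KBs with regular role inclusions, and r.e.-complete in $\mathcal{SROEL}(\sqcap,\times)$. For local KBs and fixed $\mathcal{EL}$ query concepts, the undecidable queries are exactly those with typicality under an existential restriction. A polynomial construction of the rational closure therefore does not give a polynomial, or even decidable, query language for its models.

On the positive side, defaults can be decided in polynomial time for all product-free simple KBs. For local ones, Theorem 4 gives a semantic characterization of what the calculus of [11] derives once the computed ranks are supplied to it.

Our upper bounds assume that typicality occurs in the KB only in defaults. We have not treated typicality assertions that take part in the minimization, nor robust entailment with nominals. By Proposition 6, a useful treatment of nominals will need a weaker requirement than canonicity.
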